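\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sample Complexity of the Entropy Rate for Rapidly Mixing Markov Processes of High Order over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To approximate the entropy of blocks of length $k$ over an alphabet of size $q$, the plug-in estimator needs at least of order $q^k$ symbols in the worst case. We ask how much of this sample any estimator can save when the alphabet is fixed, for instance binary, and $k$ grows. For Markov processes of order $k$ with mixing time at most $\kappa k$, where $\kappa\ge 2$ is fixed, we show that the sample length needed to estimate the entropy rate with a small fixed error $\epsilon$ is exactly of order $q^k/(\epsilon k)$. If, in addition, no transition probability exceeds $q^{-\chi}$, where $0<\chi<1$, then the saving is larger than the single logarithm known from the IID case. The required length is then between $q^k/k^{\beta+O(\epsilon)}$ and $q^k/k^{\beta-o(1)}$, where $\beta=(1+\chi)/(1-\chi)$. The upper bounds hold for the block entropy of any stationary process that obeys the same bounds on mixing and on conditional probabilities, Markov or not. The lower bounds are obtained by matching moments on many scales.
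\end{abstract}

\section{Results}

The cost of estimating entropy from IID data is known precisely. For a distribution on $S$ points and a small fixed error $\epsilon$, the required sample length is of order $S/(\epsilon\log S)$ \cite{VV,JVHW,WY}. Optimal estimators replace the function $-t\log t$ by a polynomial where probabilities are small, which gains a factor of $\log S$ over the plug-in estimator. The matching lower bounds use two priors with many equal moments.

Much less is known for sources with memory. Let $(X_i)_{i\in\mathbb Z}$ be a stationary process over $\X=\{0,\dots,q-1\}$, $q\ge2$, and write $X_j^l=(X_j,\dots,X_l)$ and $p(v)=P(X_1^{|v|}=v)$. With natural logarithms, the block entropy and the entropy rate are
\begin{align}
H(k)=-\sum_{v\in\X^k}p(v)\log p(v),\qquad h=\lim_{k\to\infty}H(k)/k.
\end{align}
D\k{e}bowski \cite{Deb} showed that, for an ergodic process, the plug-in estimate of $H(k)/k$ tends to $h$ in probability when the sample is longer than $e^{k(h+\delta)}$, and fails when it is shorter than $e^{k(h-\delta)}$. If $h$ is unknown, this calls for $(q+\delta)^k$ symbols. Pointing to the IID results, he asked whether a better estimator exists for processes too. Jiao et al.\ \cite{JVHW} tried their estimator on overlapping blocks experimentally and described the finite-sample problem as largely open.

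We study the worst-case form of this question. No sample length suffices for all ergodic processes, and even for Markov chains a mixing assumption is needed \cite{KV}. Let $\phi(t)$ be the supremum of $|P(B|A)-P(B)|$ over events $A\in\sigma(X_{-\infty}^0)$ of positive probability and $B\in\sigma(X_t^\infty)$. Fix $\kappa\ge2$ and $0\le\chi<1$. We denote by $\mathcal S(k,\chi)$ the class of stationary processes such that
\begin{align}
\phi(t)&\le 2^{-\lfloor t/(\kappa k)\rfloor}\quad\text{for all }t\ge1,\label{Mix}\\
P(X_1=x|X_{-\infty}^0)&\le q^{-\chi}\quad\text{a.s., for all }x\in\X.\label{Energy}
\end{align}
Condition (\ref{Mix}) allows a mixing time proportional to the time needed to replace a block of length $k$. Condition (\ref{Energy}) is void for $\chi=0$. For $\chi>0$ it is a form of the finite energy condition \cite{Shields}, and for $q=2$ it describes the sources of Santha and Vazirani \cite{SV}.

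Let $\mathcal M(k,\chi)$ consist of the processes in $\mathcal S(k,\chi)$ that are Markov of order $k$. For these, $h=H(k+1)-H(k)$. The sample complexity $n(k,\epsilon,\chi)$ is the least $n$ for which some estimator $\hat h$ satisfies
\begin{align}
\sup_{\mathcal M(k,\chi)}P\left(|\hat h(X_1^n)-h|>\epsilon\right)\le 1/3.
\end{align}
The plug-in method needs at least of order $q^k$ symbols in each of these classes, since they all contain the uniform IID process. Indeed, the empirical block entropy never exceeds $\log n$. Moreover, for this process the expected empirical conditional entropy of order $k$ is at most $nq^{-k}\log q$, because blocks seen only once contribute nothing to it.

The closest earlier results are the following. Han et al.\ \cite{Han} obtained the sample complexity $S^2/\log S$ for reversible first-order chains on $S$ states, under conditions on the relaxation time. This does not apply to the chain of $k$-blocks, which is not reversible and has only $q$ transitions from each state. For order $k$ and large alphabets, Gagie \cite{Gagie} proved a lower bound of about $(q-k)^{k/2}$, with no restriction on mixing. Sk\'orski \cite{Sko} recently showed that learning all transition probabilities of a binary source of order $k$ and bias at most $\gamma<0.3$, to a fixed relative accuracy, takes of order $(1/2-\gamma)^{-k}\log k$ symbols.

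In what follows, $c$ and $C$ are positive constants that depend only on $q$, $\kappa$, and $\chi$ and may change from line to line. We put
\begin{align}
\beta=\frac{1+\chi}{1-\chi}.
\end{align}
Our first result provides a better estimator. It does not use the Markov property.

\begin{theorem}\label{thUpper}
Let $0\le\chi<1$ and $0<\epsilon<1$. For large $k$, there are estimators $\hat H_k$ based on samples of length at most
\begin{align}
C\,\frac{q^k}{\epsilon k}\quad\text{if }\chi=0,\qquad\qquad
C\,\frac{q^k}{k^\beta}\left(\frac{\log^2k}{\epsilon}\right)^{1/(1-\chi)}\quad\text{if }\chi>0,
\label{Length}
\end{align}
such that $\sup_{\mathcal S(k,\chi)}P(|\hat H_k-H(k)|>\epsilon)\to0$ as $k\to\infty$.
\end{theorem}

Applying Theorem \ref{thUpper} to $k$ and $k+1$ gives the upper bounds in the next two theorems. The lower bounds are the main part of this paper.

\begin{theorem}\label{thSharp}
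For every $q\ge2$ there is $\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$ and all sufficiently large $k$,
\begin{align}
c\,\frac{q^k}{\epsilon k}\le n(k,\epsilon,0)\le C\,\frac{q^k}{\epsilon k}.
\end{align}
\end{theorem}

\begin{theorem}\label{thEnergy}
For every $q\ge2$ and $0<\chi<1$ there is $\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$ and all sufficiently large $k$,
\begin{align}
\frac{q^k}{k^{\beta+C\epsilon}}\le n(k,\epsilon,\chi)\le C\,\frac{q^k}{k^\beta}\left(\frac{\log^2k}{\epsilon}\right)^{1/(1-\chi)}.
\end{align}
\end{theorem}

Thus, in these classes, the plug-in estimator can be improved by a power of $k$ and by no more. The base $q$ of the exponential cannot be lowered even if all transition probabilities lie in a small fixed neighborhood of $1/q$. On the other hand, in terms of $S=q^k$, the gain is essentially $(\log S)^\beta$, where $\beta$ takes every value in $[1,\infty)$. For example, binary sources with transition probabilities at most $1/\sqrt2$ have $\beta=3$.

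Let us explain where the exponent comes from. The sample supports polynomial estimators of degree about $k$. Such a polynomial works for a block of probability about $q^{-k}$ as soon as we can certify that this probability is below $k^2q^{-k}$. By (\ref{Energy}), it is enough to measure the probability of a prefix shorter by $j$ symbols, where $q^{j(1-\chi)}\approx k^2$. This takes $kq^{k-j}\approx q^k/k^\beta$ observations.

Accordingly, a lower bound has to hide some blocks that are $k^2$ times more probable than the typical ones. In the IID case, probabilities can be assigned almost freely. On a fixed alphabet, stationarity forces such a block to raise the probabilities of its predecessors and successors over about $\log k$ steps, which exposes the parameters hidden there. If we kept the hidden parameters $\log k$ steps apart, the direct construction would lose a factor of $\log k$ in the error. We avoid this loss by adding heavy blocks scale by scale, each time with a negligible probability.

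Our results leave three questions open:
\begin{enumerate}
\item Theorem \ref{thEnergy} determines the exponent of $k$ only up to $O(\epsilon)$. Does the exponent really depend on $\epsilon$?
\item How does the sample complexity depend jointly on $\epsilon$ and on the mixing time, when the latter is much larger than $k$?
\item What are the analogous sharp bounds for sources whose block entropy is well below $k\log q$?
\end{enumerate}

Theorems \ref{thUpper}, \ref{thSharp}, and \ref{thEnergy} are proved in Sections \ref{secUpper}, \ref{secSharp}, and \ref{secEnergy}, respectively. Throughout, $k$ is large and $\|\cdot\|$ is the total variation norm, so a probability measure has norm $1$.

\section{Proof of Theorem \ref{thUpper}}\label{secUpper}

We follow the polynomial method of \cite{JVHW,WY}, with two changes. The approximation interval for a block is determined from its prefix, and powers of probabilities are estimated from long segments of the sample, so that overlapping blocks are not wasted.

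Put $f(\xi)=-\xi\log\xi$. For $\xi=\sin^2(\theta/2)=(1-\cos\theta)/2$ we have $\log\xi=-2\log2-2\sum_{l\ge1}\cos(l\theta)/l$. Hence, for some constants $A_0$ and $A_1$,
\begin{align}
\xi\log\xi=A_0+A_1\cos\theta+\sum_{l\ge2}\frac{\cos l\theta}{l(l^2-1)}.\label{Fourier}
\end{align}
Here $\cos l\theta$ is the Chebyshev polynomial of degree $l$ evaluated at $1-2\xi$, and the absolute values of its coefficients in $\xi$ sum to at most $6^l$. Truncating (\ref{Fourier}) at $l=m$, we obtain numbers $a_d$ such that
\begin{align}
\sup_{0\le\xi\le1}\Big|f(\xi)-\sum_{d=0}^ma_d\xi^d\Big|\le\frac1{m^2},\qquad\sum_{d=0}^m|a_d|\le C6^m.\label{Poly}
\end{align}
Let $m=\lfloor c_1k\rfloor$ if $\chi=0$ and $m=\lfloor c_1k/\log k\rfloor$ if $\chi>0$, where $c_1\le1$ is a small constant. Let $j$ be the largest integer such that $q^{j(1-\chi)}\le\epsilon m^2/20$. For a large constant $C_1$, put
\begin{align}
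L=k^3,\qquad M=\lceil C_1kq^{k-j}/L\rceil,\qquad K=\lceil16k\log q\rceil.
\end{align}
We use $2M$ segments of length $L+k$, separated by gaps of length $L$. The total length is at most $Ckq^{k-j}$, which agrees with (\ref{Length}). The joint law of the segments differs from the product law by at most $4M\phi(L)\to0$ in norm, so we may treat them as independent.

For a word $v$ of length $k$ or $k-j$, let $Y_v$ count the occurrences of $v$ that start at one of the first $L$ positions of a segment. Then $\theta_v=\E Y_v=Lp(v)$, and
\begin{align}
H(k)=\log L+\frac1L\sum_{v\in\X^k}f(\theta_v).\label{Target}
\end{align}
We claim that $\Var Y_v\le\sigma_v\theta_v$, where $\sigma_v=L$ if $v$ has a period at most $k/2$, and $\sigma_v=C$ otherwise. The first case follows from $Y_v\le L$. In the second, let $E_t$ be the event that $v$ starts at position $t$. Then, for $p(v)>0$,
\begin{align}
\Var Y_v\le\theta_v+2p(v)\sum_{s=1}^{L-1}\sum_{t=1}^s\left[P(E_t|E_0)-P(E_t)\right].
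\end{align}
Split the inner sum into intervals of length $\lfloor k/2\rfloor$. Within an interval the events $E_t$ are disjoint. So an interval that starts at $t_0$ contributes at most $1$, and at most $\phi(t_0-k+1)$ if $t_0\ge k$. By (\ref{Mix}) the inner sum is at most $C$, as claimed.

The first $M$ segments serve to bound the numbers $\theta_v$. Form $K$ groups of $\lfloor M/K\rfloor$ segments. For $z\in\X^{k-j}$, let $t_z$ be the median of the group averages of $Y_z$, and put
\begin{align}
\Delta_z=32\sigma_zK/M,\qquad T_z=2\max(t_z,\Delta_z).
\end{align}
By the Chebyshev inequality, a group average is within $\frac12\max(\theta_z,\Delta_z)$ of $\theta_z$ with probability at least $3/4$. By the Hoeffding inequality, the same holds for $t_z$ with probability at least $1-e^{-K/8}\ge1-q^{-2k}$. Hence, with probability tending to $1$, we have $\theta_z\le T_z\le3\theta_z+2\Delta_z$ for all $z$. We condition on first $M$ segments for which this holds.

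At most $2q^{k/2}$ words $z$ have a period at most $k/2$, so $\sum_z\Delta_z\le L$ if $C_1$ is large. Consequently $\sum_zT_z\le5L$. For $v\in\X^k$ with prefix $z$, put $T_v=q^{-\chi j}T_z$. Using (\ref{Energy}), $\sigma_v\le\sigma_z$, and $m\le K$, we obtain
\begin{align}
\theta_v\le T_v,\qquad\frac{m\sigma_v}{M}\le q^{\chi j}T_v,\qquad\sum_{v\in\X^k}T_v\le5Lq^{j(1-\chi)}\le\frac{\epsilon Lm^2}{4}.\label{Pilot}
\end{align}

Now we use the other $M$ segments. Let $Z_{v,d}$ be the average, over all sets of $d$ of them, of the product of their counts $Y_v$. Then $\E Z_{v,d}=\theta_v^d$. Define
\begin{align}
\hat f_v=\sum_{d=0}^ma_dT_v^{1-d}Z_{v,d}-Z_{v,1}\log T_v,\qquad\hat H_k=\log L+\frac1L\sum_{v\in\X^k}\hat f_v.
\end{align}
Since $f(\theta)=Tf(\theta/T)-\theta\log T$, relations (\ref{Poly}), (\ref{Target}), and (\ref{Pilot}) show that the bias of $\hat H_k$ is at most $\epsilon/4$.

It remains to bound the variance. Put $\gamma_{vw}=\Cov(Y_v,Y_w)$. Expanding the products in the centered counts, as in \cite{Hoeffding}, we get
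\begin{align}
\Cov(Z_{v,d},Z_{w,d'})=\sum_{i=1}^{\min(d,d')}\binom di\binom{d'}i\binom Mi^{-1}\gamma_{vw}^i\theta_v^{d-i}\theta_w^{d'-i}.
\end{align}
We have $\binom Mi\ge(M/m)^i$, whereas the Cauchy-Schwarz inequality and (\ref{Pilot}) give $m|\gamma_{vw}|/M\le q^{\chi j}T_vT_w$. Therefore
\begin{align}
|\Cov(Z_{v,d},Z_{w,d'})|\le(4q^{\chi j})^m\,T_v^{d-1}T_w^{d'-1}\,\frac{m|\gamma_{vw}|}{M}.
\end{align}
Moreover $|\log T_v|\le Ck$, and $\sum_{v,w}|\gamma_{vw}|\le2L^2$ because $\sum_vY_v=L$. Thus
\begin{align}
\Var\hat H_k\le k^C(Cq^{\chi j})^m/M.
\end{align}
Since $q^{\chi j}\le k^{2\chi/(1-\chi)}$, a small $c_1$ ensures $(Cq^{\chi j})^m\le q^{k/2}$. As $M\ge q^k/k^C$, the variance tends to $0$, and the theorem follows by the Chebyshev inequality.

\section{Proof of Theorem \ref{thSharp}}\label{secSharp}

Only the lower bound remains to be shown. Our processes emit uniform symbols, except that after a marker they emit a block drawn from a weighted network. We first reduce the problem to finding two suitable priors on networks. This reduction will be used again in Section \ref{secEnergy}. Then we construct the priors by induction on the depth of the network.

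A \emph{network} of depth $\ell$ is an array $\psi$ of weights $\psi_e\ge0$, indexed by edges $e=(i,y_1^i,x_i^\ell)$, where $1\le i\le\ell$ is the layer of the edge. One may think of a register whose content $x\in\X^\ell$ is overwritten by $y\in\X^\ell$, one symbol per layer. The path $(x,y)$ has one edge in each layer, and its weight $\Psi(x,y)$ is the product of their weights. Put
\begin{align}
\row(x)=q^{-\ell}\sum_y\Psi(x,y),\quad\col(y)=q^{-\ell}\sum_x\Psi(x,y),\quad F(\psi)=q^{-2\ell}\sum_{x,y}\Psi(x,y)\log\Psi(x,y).
\end{align}
The network is \emph{$\eta$-balanced} if all row and column averages lie in $[e^{-\eta},e^\eta]$. A layer is \emph{flat} if its weights are all equal. If the first $b$ layers are flat, then $\Psi$ does not depend on the first $b$ symbols of $x$. If the last $b$ layers are flat, then it does not depend on the last $b$ symbols of $y$.

Networks can be nested. Call an interval of $d$ layers a \emph{stage}. Fixing the symbols of $y$ before the stage and those of $x$ after it, we obtain a network of depth $d$, called a \emph{cell}. The stage is a disjoint union of $q^{\ell-d}$ cells, and each path crosses exactly one of them. The symbols of $x$ within a stage do not affect later stages, and the symbols of $y$ within it do not affect earlier ones. Hence an average of $\Psi$ over $x$ can be bounded stage by stage from the first one, each stage contributing a column average of a cell. Likewise, an average over $y$ can be bounded from the last stage, by row averages.

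Now let $k/50\le\ell\le k/5$, and let $r$ be the least integer with $q^r\ge4k$. As in synchronizing codes \cite{Gilbert}, we use the \emph{marker} $0^{r-1}1$, whose occurrences cannot overlap. A time $t$ is a \emph{trigger} if a marker ends at $t$ and none ends at $t-2\ell,\dots,t-1$. Let $\W$ be the set of words of length $k-\ell$ whose last position is a trigger. Their proportion among all words lies between $q^{-r}(1-2\ell q^{-r})$ and $q^{-r}$, so
\begin{align}
c_2/k\le|\W|q^{\ell-k}\le1/k\label{Count}
\end{align}
for a constant $c_2>0$. The window $W_t=X_{t-k+1}^t$ has \emph{phase} $i\in\{0,\dots,\ell-1\}$ if $t-i$ is a trigger, and it is \emph{idle} if there is no such $i$. The phase is unique, and this status is determined by the last $3\ell+r<k$ symbols. The windows of phase $i$ are exactly the words $x_{i+1}^\ell wy_1^i$ with $w\in\W$.

Given $k^{-3}$-balanced networks $\psi^w$ of depth $\ell$, one for each $w\in\W$, we define a process by two kinds of \emph{moves}:
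\begin{enumerate}
\item from an idle window, emit one uniform symbol;
\item from a window $xw$ of phase $0$, emit the block $y\in\X^\ell$ with probability $M^w(x,y)=q^{-\ell}\Psi^w(x,y)/\row^w(x)$.
\end{enumerate}
This process is Markov of order $k$. Indeed, in the conditional law of $y_{i+1}$ given $x$ and $y_1^i$, the weights of the first $i$ layers cancel, and the others do not depend on $x_1^i$. Where this law is undefined, we take it to be uniform.

\begin{lemma}\label{lemChain}
The chain $(W_t)$ has a unique stationary law $\mu$. From any initial window, $|P(W_t\in B)-\mu(B)|\le2^{-\lfloor t/(2k)\rfloor}$ for all $B$, so the stationary process satisfies (\ref{Mix}). Moreover, $\mu(v)\le3q^{-k}$ for windows $v$ of phase $0$ and, uniformly in the networks,
\begin{align}
h=\log q-q^{\ell-k}\sum_{w\in\W}F(\psi^w)+o(1).\label{Rate}
\end{align}
\end{lemma}

\begin{IEEEproof}
Run two copies from arbitrary windows, letting each emit a common uniform symbol $\xi_t$ at time $t$ whenever its previous window is idle. If $t\ge r$ is a trigger, then no trigger lies in $[t-2\ell,t-1]$, so the marker ending at $t$ consists of symbols $\xi_i$. With probability at least $1-2kq^{-r}\ge1/2$, the string $\xi_1^{2k}$ contains no marker. In that case both copies emit $\xi_t$ for $r+\ell\le t\le2k$, and their windows agree at time $2k$. This proves the mixing bound.

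Let $\mu_0$ give mass $q^{-k}$ to each window that is idle or of phase $0$. On phase $i\ge1$, let $\mu_0$ be the image of its phase $0$ part after $i$ steps. All phases contain equally many windows, so $\mu_0$ is a probability measure. One step of the chain leaves $\mu_0$ unchanged, except at the windows $wy$ with $w\in\W$, where the new mass is $q^{-k}\sum_xM^w(x,y)$. By balance, this is within a factor $\exp(2k^{-3})$ of $q^{-k}$. Hence after $2k\lceil k\log_2q\rceil$ steps the law is pointwise within a factor $1+o(1)$ of $\mu_0$. It is also within $q^{-k}$ of $\mu$ on every set. This gives the bound on $\mu(v)$ and $\|\mu-\mu_0\|\to0$.

The difference $\log q-h$ is the $\mu$-average of the Kullback-Leibler divergence of the next symbol from the uniform law. Replacing $\mu$ by $\mu_0$ and using the chain rule, we obtain $q^{-k}\sum_{w,x}D_{w,x}+o(1)$, where $D_{w,x}\in[0,\ell\log q]$ is the divergence of $M^w(x,\cdot)$ from the uniform law. Finally,
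\begin{align}
F(\psi^w)=q^{-\ell}\sum_x\row^w(x)\left[D_{w,x}+\log\row^w(x)\right]=q^{-\ell}\sum_xD_{w,x}+O(k^{-2}),
\end{align}
which yields (\ref{Rate}).
\end{IEEEproof}

Let $\Pi_0$ and $\Pi_1$ be two priors on $k^{-3}$-balanced networks, and call $\Gamma=\int F\,d(\Pi_1-\Pi_0)$ their \emph{gap}. Draw all $\psi^w$ independently from $\Pi_i$. Since $|F|\le Ck$, relations (\ref{Count}) and (\ref{Rate}) and the Chebyshev inequality show that $h-h_i\to0$ in probability, for nonrandom numbers with $h_0-h_1\ge c_2\Gamma/k$ if $\Gamma\ge0$.

For $n\ge k^3$, let $Q$ be the law of the sequence of moves made from the window $0^k$ until time $2n$ is reached, and let $\bar Q_i$ be its average under the $i$th prior. By Lemma \ref{lemChain}, the law of $X_{n+1}^{2n}$ under $Q$ is within $o(1)$ of that of a stationary sample. Suppose that the processes satisfy (\ref{Energy}) and that
\begin{align}
c_2\Gamma/k\ge3\epsilon,\qquad\|\bar Q_1-\bar Q_0\|\to0.\label{Goal}
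\end{align}
Then $n(k,\epsilon,\chi)>n$ for large $k$. Otherwise an estimator would tell $\bar Q_0$ from $\bar Q_1$ with both error probabilities at most $1/3+o(1)$.

To verify (\ref{Goal}), we show that $Q$ is almost a polynomial of degree
\begin{align}
m_*=\lceil3k\log_2q\rceil
\end{align}
along suitable lines. Fix all networks but one. Let the path weights of the remaining one be $\Psi_u=\Psi_1+(u-1)\Psi'$, where $\Psi_1$ comes from a $k^{-3}$-balanced network. The formula for $M^w$ defines a matrix $M_u$ and a measure $Q_u$, which are rational functions of $u\in\mathbb C$. Put
\begin{align}
\alpha(x)=q^{-\ell}\sum_y|\Psi'(x,y)|,\qquad A=\sum_x\alpha(x).
\end{align}

\begin{lemma}\label{lemTaylor}
There is a constant $c_3>0$ with the following property. If $U\ge1$, $U\max_x\alpha(x)\le k^{-2}$, and $nUA\le c_3kq^k$, then for $0\le u\le U$ the measure $Q_u$ is within $2q^{-2k}$ in norm of its Taylor polynomial of degree $m_*$ at $0$.
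\end{lemma}

\begin{IEEEproof}
We may assume $A>0$. For $|u|\le2U$, the row average at $x$ differs from its value for $u=1$ by at most $3U\alpha(x)$. Hence $Q_u$ is analytic on this disc, and
\begin{align}
g(xw):=\sum_y|M_u(x,y)-M_1(x,y)|\le CU\alpha(x).
\end{align}
Put $g=0$ on the other windows. For the chain with $u=1$, started anywhere, Lemma \ref{lemChain} gives
\begin{align}
\E\sum_{i<t}g(W_i)\le Ctq^{-k}UA+4k\max g\le1/2
\end{align}
for $t=t_0:=\lfloor cq^k/(UA)\rfloor$ with a small $c$. Note that $t_0\ge1$, since $UA\le q^\ell$.

We now use the argument of Khas'minskii \cite{Khas}. Replace $M_u$ by $M_1+|M_u-M_1|$. Let $B(t)$ be the resulting total weight of the sequences of moves made until time $t$ is reached, maximized over initial windows that are idle or of phase $0$. The function $B$ is finite, nondecreasing, and submultiplicative. Splitting according to the first use of the summand $|M_u-M_1|$, we get $B(t_0)\le1+B(t_0)/2$, so $B(t_0)\le2$. Therefore, for a small $c_3$,
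\begin{align}
\|Q_u\|\le B(2n)\le2^{\lceil2n/t_0\rceil}\le2q^k.
\end{align}
By the Cauchy estimates, the $i$th Taylor coefficient has norm at most $2q^k(2U)^{-i}$. The remainder on $[0,U]$ is thus at most $2q^k2^{-m_*}\le2q^{-2k}$.
\end{IEEEproof}

Next we need a signed measure that annihilates polynomials but not $u\log u$, as in \cite{JVHW,WY}. We also need it to have light tails uniformly in the degree, which we achieve by a classical convolution device \cite{Ingham}.

\begin{lemma}\label{lemNu}
For each integer $m\ge1$ there is a signed measure $\nu$ on $[0,m^2]$ that annihilates all polynomials of degree at most $m$ and satisfies, for all $R\ge0$,
\begin{align}
\int u\log u\,d\nu\ge\frac{\pi}{54},\qquad\int_{u\ge R}(1+u)\,d|\nu|\le C\exp(-cR^{1/4}).
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $Z$ be the sum of independent variables uniform on $\{-d_j,\dots,d_j\}$, where $d_j=\lfloor m/(2j^2)\rfloor$ and $j\ge1$. Then $|Z|<m$ and
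\begin{align}
G(\theta):=\E\cos Z\theta=\prod_{j\ge1}\frac{\sin((2d_j+1)\theta/2)}{(2d_j+1)\sin(\theta/2)}.
\end{align}
For $0<\theta\le\pi$, the modulus of the $j$th factor is at most $\min(1,2\pi j^2/(m\theta))$. Using the factors with $j^2\le m\theta/(2\pi e)$, we get $|G(\theta)|\le C\exp(-c\sqrt{m\theta})$. Let $\nu$ be the image of the measure
\begin{align}
mG(\theta)\cos(2m\theta)\,d\theta=m\E\cos((2m+Z)\theta)\,d\theta,\qquad0\le\theta\le\pi,
\end{align}
under the map $u=m^2\sin^2(\theta/2)$. The frequencies $l=2m+Z$ lie in $(m,3m)$, so polynomials of degree at most $m$ are annihilated. By (\ref{Fourier}), the integral of $u\log u$ equals $\frac\pi2m^3\E[l(l^2-1)]^{-1}\ge\pi/54$. The tail bound follows from $u\le(m\theta)^2/4$ after the substitution $t=m\theta$.
\end{IEEEproof}

Take $\nu$ with $m=m_*$ and fix $s\in(0,1]$. A \emph{pointed network} is a pair $(e,\psi)$ with $\psi_e=0$. Let $\psi^{e,u}$ be obtained by changing this weight to $su$. For a measure $\rho$ on pointed networks, let $\rho*\nu$ be the image of $\rho\otimes\nu$ under $(e,\psi,u)\mapsto\psi^{e,u}$. The \emph{load} $\lambda_e$ is the average, over the $q^{\ell-1}$ paths through $e$, of the product of their other weights. If the first and last $b$ layers are flat and do not contain $e$, then
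\begin{align}
\sum_x\frac{\partial\row(x)}{\partial\psi_e}=\frac{\lambda_e}{q},\qquad0\le\frac{\partial\row(x)}{\partial\psi_e}\le q^{-b}\lambda_e,\label{Load}
\end{align}
and the same holds for columns. The upper bound holds because the derivative does not depend on $x_1^b$.

For a large integer $b_0$ depending only on $q$, define the scales
\begin{align}
b_j=2^jb_0,\quad\eta_j=q^{-b_j/4},\quad R_j=q^{b_j/2},\quad\ell_0=2b_0+1,\quad\ell_{j+1}=4\ell_j+2b_{j+1}.
\end{align}
Then $\ell_j\le5b_04^j$, $\ell_{j+1}\le\min(6\ell_j,20b_j^2)$, and $8\sum_j\eta_j\le\log2$. Let $\nu_j$ be obtained from $\nu$ by replacing each point mass $\delta_u$ with $u>R_j$ by $(1-u)\delta_0+u\delta_1$. The measure $\nu_j$ lives on $[0,R_j]$, annihilates affine functions, and satisfies
\begin{align}
\|\nu_j\|\le C,\qquad\|\nu_{j+1}-\nu_j\|\le C\exp(-cq^{b_j/8}).\label{Tail}
\end{align}
The next lemma is the core of the proof. It applies $\nu_j$ to a positive fraction of all edges, each under a bounded load, in such a way that almost everything cancels.

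\begin{lemma}\label{lemScales}
For each $j\ge0$ there is a positive measure $\rho_j$ on pointed networks of depth $\ell_j$ such that:
\begin{enumerate}
\item[(a)] $c\ell_jq^{\ell_j}\le\|\rho_j\|\le\ell_jq^{\ell_j}$;
\item[(b)] $\|\rho_j*\nu_j\|\le2$;
\item[(c)] for $\rho_j$-almost all $(e,\psi)$, the first and last $b_j$ layers are flat and do not contain $e$, we have $|\log\lambda_e|\le7\sum_{i<j}\eta_i$, and $\psi^{e,u}$ is $\eta_j$-balanced for all $u\in[0,R_j]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $j=0$, take an edge $e$ in the middle layer and give weight $1$ to all other edges. Let $\rho_0$ be a sufficiently small constant mass at this pointed network. Then $\lambda_e=1$, and by (\ref{Load}) the averages of $\psi^{e,u}$ differ from $1$ by at most $R_0q^{-b_0}\le\eta_0/2$.

Suppose that $\rho_j$ is given. The translations $(x,y)\mapsto(x+a,y+a')$, taken coordinatewise modulo $q$, act on networks and are transitive on paths. Averaging over them preserves (a)--(c), so we may assume that $\rho_j$ is invariant. The measure $\Sigma=\rho_j*\nu_j$ has total mass zero. Writing $\mathbf 1$ for the network with all weights $1$, put
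\begin{align}
\Pi_1=\Sigma^++(1-\|\Sigma\|/2)\delta_{\mathbf 1},\qquad\Pi_0=\Sigma^-+(1-\|\Sigma\|/2)\delta_{\mathbf 1}.\label{Priors}
\end{align}
These are invariant probability measures on $\eta_j$-balanced networks. Since $\nu_j$ annihilates affine functions, the mean of $\Psi(x,y)$ is the same under both. By invariance, it is a number $\bar\Psi\in[e^{-\eta_j},e^{\eta_j}]$ that does not depend on the path.

Build a network from $b_{j+1}$ flat layers, four stages of depth $\ell_j$, and another $b_{j+1}$ flat layers. The first layer has weight $\bar\Psi^{-4}$ and the other flat layers have weight $1$. There are $N=4q^{\ell_{j+1}-\ell_j}$ cells. Filling them independently and telescoping, we obtain
\begin{align}
\Pi_1^{\otimes N}-\Pi_0^{\otimes N}=\tilde\rho*\nu_j,\qquad\tilde\rho:=\sum_{i=1}^N\Pi_1^{\otimes(i-1)}\otimes\rho_j\otimes\Pi_0^{\otimes(N-i)}.
\end{align}
Thus $\|\tilde\rho*\nu_j\|\le2$, while $\|\tilde\rho\|=N\|\rho_j\|\le\ell_{j+1}q^{\ell_{j+1}}$. Averaging stage by stage shows that the logarithm of the load of $e$ differs from that within its cell by at most $7\eta_j$. Here $3\eta_j$ comes from the other stages and $4\eta_j$ from the first layer.

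The new networks are usually much better balanced than their cells. Fix the position and the content of the pointed cell. Then $\row(x)$ is the average of $q^{b_{j+1}}$ variables, indexed by the first $b_{j+1}$ symbols of $y$. These variables depend on disjoint sets of cells, so they are independent. They lie in $[0,e^{8\eta_j}]\subset[0,2]$, and all but at most one of them have mean $1$. The same holds for $\col(y)$, with the last $b_{j+1}$ symbols of $x$ as the index. Let $\rho'$ be the restriction of $\tilde\rho$ to the networks whose averages are all within $\eta_{j+1}/4$ of $1$. By the Hoeffding inequality, the discarded fraction of mass is at most
\begin{align}
\zeta=4q^{\ell_{j+1}}\exp(-cq^{b_{j+1}/2}).
\end{align}
By (\ref{Load}), inserting a weight $su$ with $u\le R_{j+1}$ changes the averages by at most $2q^{-b_{j+1}/2}\le\eta_{j+1}/4$. Hence $\rho'$ satisfies (c) at level $j+1$.

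By (\ref{Tail}) and $\ell_{j+1}\le20b_j^2$, for a large $b_0$ we have
\begin{align}
\|\rho'*\nu_{j+1}\|\le2+\|\tilde\rho\|\left(\zeta\|\nu_j\|+\|\nu_{j+1}-\nu_j\|\right)\le2+\exp(Cb_j^2-cq^{b_j/8})\le2+\eta_j.
\end{align}
So $\rho_{j+1}=\rho'/(1+\eta_j/2)$ satisfies (b) and (c). In this step the quantity $\|\rho_j\|q^{-\ell_j}$ is multiplied by a number between $4(1-\eta_j)$ and $4$. Since $\prod_j(1-\eta_j)\ge1/2$ and $\ell_j\le5b_04^j$, property (a) holds with one constant for all $j$.
\end{IEEEproof}

To finish, take the largest $j$ with $\ell:=\ell_j\le k/5$. Then $\ell\ge k/30$ and $b_j\ge c\sqrt k$. Hence $\eta_j\le k^{-3}$ and $R_j\ge m_*^2$, so $\nu_j=\nu$. We use the priors (\ref{Priors}), whose difference is $\rho_j*\nu$. As a function of $u$, the quantity $F(\psi^{e,u})$ equals $q^{-\ell-1}\lambda_e\,su\log u$ plus an affine function. By Lemmas \ref{lemNu} and \ref{lemScales},
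\begin{align}
\Gamma=sq^{-\ell-1}\int\lambda_e\,d\rho_j\int u\log u\,d\nu\ge csk.
\end{align}
Thus the first condition in (\ref{Goal}) holds with $s=C\epsilon$, which is admissible for $\epsilon\le\epsilon_0$.

Apply Lemma \ref{lemTaylor} to the line $u\mapsto\psi^{e,u}$ with $U=m_*^2$. By (\ref{Load}), we have $A\le Cs$ and $\max_x\alpha(x)\le Cq^{-b_j}$. So its assumptions hold for $n=\lfloor cq^k/(\epsilon k)\rfloor$. As $\nu$ annihilates the Taylor polynomial, $\|\int Q_u\,d\nu\|\le Cq^{-2k}$. Changing the prior of one network $\psi^w$ at a time, we obtain
\begin{align}
\|\bar Q_1-\bar Q_0\|\le|\W|\,\|\rho_j\|\,Cq^{-2k}\le Cq^{-k}.
\end{align}
This establishes (\ref{Goal}) and the theorem.

\section{Proof of Theorem \ref{thEnergy}}\label{secEnergy}

Again only the lower bound remains. A single heavy edge would now violate (\ref{Energy}). Instead, we steer the process into a chosen cell by a sequence of moderately biased symbols. If the two priors on this cell have many equal moments, then a very small probability of steering suffices to equalize many more.

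Call a network \emph{regular} if its weights are at most $q^{1-\chi}$, the weights of the edges $(i,y_1^i,x_i^\ell)$ average to $1$ over $y_i$, and all column averages are $1$. A regular network is $0$-balanced. The process built from regular networks has transition probabilities $\psi_e/q$ or $1/q$, so it satisfies (\ref{Energy}). Moreover $0\le F\le\ell\log q$.

A \emph{pair of order $m$} consists of two finitely supported priors on regular networks of the same depth, under which each polynomial of degree less than $m$ in the path weights has the same mean. Pairs can be joined in series. Fill all cells of $N$ consecutive stages independently from $\Pi_0$, or all from $\Pi_1$. The result is a pair of the same order. Its gap is $N$ times larger, since a uniform register content remains uniform after each stage. Adding layers of weight $1$ changes neither the order nor the gap.

To raise the order, we use the fact that a polynomial without low-order terms is very small near the origin, cf.\ \cite{Lorentz}.

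\begin{lemma}\label{lemOmega}
If $1\le m\le m'$ and $25m'^2\le m^2U$, then there is a finitely supported signed measure $\omega$ on $[1,U]$ such that
\begin{align}
\int u^i\,d\omega=1\quad\text{for }m\le i\le m',\qquad\|\omega\|\le\left(\frac{25m'^2}{m^2U}\right)^m.
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $V=Um^2/(9m'^2)$, so that $1<V\le U/9$. Let $T$ be the Chebyshev polynomial of degree $m'$ rescaled to $[V,U]$, let $u_0,\dots,u_{m'}$ be its extremal points, and let $L_l$ be the Lagrange basis for these points. Both $L_l(1)$ and $T(u_l)=\pm1$ alternate in sign. Hence
\begin{align}
\sum_l|L_l(1)|=|T(1)|\le\exp\left(m'\operatorname{arcosh}(1+4V/U)\right)\le\exp\left(m'\sqrt{8V/U}\right)\le e^m.
\end{align}
The measure $\omega=\sum_lL_l(1)u_l^{-m}\delta_{u_l}$ has the required moments and norm at most $(e/V)^m$. It remains to note that $9e<25$.
\end{IEEEproof}

\begin{lemma}\label{lemAmplify}
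Let $b$ be an integer larger than a constant depending on $q$ and $\chi$, put $U=q^{b(1-\chi)}$, and let $m$ and $m'$ be as in Lemma \ref{lemOmega}. From a pair of order $m$, depth $d$, and gap $\Gamma$, one can construct a pair of order $m'$, depth $d+3b$, and gap at least $\Gamma-2\zeta(d+3b)\log q$, where
\begin{align}
\zeta=q^{3b}\left(\frac{25m'^2}{m^2U}\right)^m.
\end{align}
\end{lemma}

\begin{IEEEproof}
We use $b$ initial layers, one stage of depth $d$, and $2b$ final layers of weight $1$. The $q^{3b}$ cells are indexed by $g=(a,z)$, where $a$ stands for the first $b$ symbols of $y$ and $z$ for the last $2b$ symbols of $x$. Let $\pi$ be the uniform law on $\X^b$. Let $\pi^a$ be the product law under which the $i$th symbol equals $a_i$ with probability $q^{-\chi}$ and takes the other values with equal probabilities. To steer into the cell $g$ with strength $u\in[1,U]$, the initial layers draw $y_1^b$ from
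\begin{align}
\pi+\frac{u-1}{U-1}(\pi^a-\pi)\quad\text{if $x$ ends with $z$},\qquad
\pi-\frac{u-1}{U-1}\,\frac{\pi^a-\pi}{q^{2b}-1}\quad\text{otherwise}.\label{Steer}
\end{align}
That is, their weights are $q$ times the successive conditional probabilities of these laws.

The first law is a mixture of $\pi$ and $\pi^a$, so its conditional probabilities are at most $q^{-\chi}$. The second has density within $q^b/(q^{2b}-1)$ of $1$ with respect to $\pi$, so the same holds for large $b$. For uniform $x$, the two laws average to $\pi$. Hence the network is regular whenever its cells are. Its path weights are affine in $u$, and the weight of a path through $g$ is $u$ times its weight within that cell. For $u=1$, the initial layers have weight $1$ regardless of $g$.

Order the cells. Let $\Sigma_{g,u}$ be the signed measure on networks obtained by steering into $g$ with strength $u$ and filling the cells before $g$ from $\Pi_1$, those after $g$ from $\Pi_0$, and $g$ itself from $\Pi_1-\Pi_0$. Consider a product of fewer than $m'$ path weights. If fewer than $m$ of the paths cross $g$, its integral against $\Sigma_{g,u}$ is zero. Otherwise the integral is a polynomial in $u$ of degree less than $m'$, divisible by $u^m$. Therefore all such products are annihilated by
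\begin{align}
\sum_g\int\Sigma_{g,u}\,(\delta_1-\omega)(du)=\tilde\Pi_1-\tilde\Pi_0-\Xi,\qquad\Xi:=\sum_g\int\Sigma_{g,u}\,\omega(du).\label{Amplified}
\end{align}
Here $\tilde\Pi_i$ fills all cells from $\Pi_i$ and does not steer, and the equality follows by telescoping. The priors $\tilde\Pi_i$ have gap $\Gamma$. The measure $\Xi$ has total mass zero and norm at most $2\zeta$. The required pair consists of $\tilde\Pi_0+\Xi^+$ and $\tilde\Pi_1+\Xi^-$, both divided by $1+\|\Xi\|/2$. The bound on its gap follows from $0\le F\le(d+3b)\log q$.
\end{IEEEproof}

First we apply Lemma \ref{lemAmplify} repeatedly with a constant $b$. Put $m_0=\lceil4/(1-\chi)\rceil$. Consider the networks of depth $d_0=1$ with $\Psi(x,y)=1+t\,\iota(x)\iota(y)$, where $\iota=(1,-1,0,\dots,0)$. They are regular for small $t\ge0$, and
\begin{align}
F=2q^{-2}\left[(1+t)\log(1+t)+(1-t)\log(1-t)\right]
\end{align}
is not a polynomial in $t$. So some finitely supported signed measure annihilates $1,t,\dots,t^{m_0-1}$ and gives $F$ a positive integral. Its normalized negative and positive parts form a pair of order $m_0$ and gap $\Gamma_0>0$.

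Given a pair of order $m_j=4^jm_0$, depth $d_j$, and gap $\Gamma_j$, join two copies in series and apply Lemma \ref{lemAmplify} with $m'=4m_j$. We obtain
\begin{align}
d_{j+1}=2d_j+3b\le2^{j+1}(1+3b),\qquad\frac{\Gamma_{j+1}}{2^{j+1}}\ge\frac{\Gamma_j}{2^j}-2(1+3b)q^{3b}\left(\frac{400}{U}\right)^{m_j}\log q.
\end{align}
Since $U^{m_0}\ge q^{4b}$, the losses sum to at most $Cbq^{-b}$, with $C$ independent of $b$. For a sufficiently large constant $b$, this is less than $\Gamma_0/2$. Hence, for every $j$, there is a pair with
\begin{align}
2^j\le d_j\le C2^j,\qquad m_j=4^jm_0,\qquad\Gamma_j\ge cd_j.
\end{align}

Next we apply Lemma \ref{lemAmplify} once with a growing $b$. Fix $0<\vartheta\le1$ and take the largest $j$ such that $q^{d_j}\le k^\vartheta$. The corresponding \emph{inner} pair has depth $d=d_j$, gap at least $c\vartheta\log k$, and order $m$ comparable to $\vartheta^2\log^2k$. Put $m'=m_*$, and let $b$ now be the least integer with $U=q^{b(1-\chi)}\ge k^2$. Then $q^b\le qk^{\beta+1}$ and, for large $k$, $\zeta\le q^{3b}e^{-m}\to0$. We obtain an \emph{outer} pair of depth $d'=d+3b\le C\log k$ and gap at least $c\vartheta\log k$.

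Finally, take $\lfloor k/10\rfloor$ layers of weight $1$, followed by $N=\lfloor k/(10d')\rfloor$ stages filled from the outer pair. The resulting priors have depth $\ell\in[k/50,k/5]$ and gap $\Gamma\ge c\vartheta k$. So the first condition in (\ref{Goal}) holds with $\vartheta=C\epsilon$, for $\epsilon\le\epsilon_0$.

To check the second condition, change the prior of one outer cell of one network $\psi^w$ at a time, and expand each difference by (\ref{Amplified}). This represents $\bar Q_1-\bar Q_0$ as a sum of at most $|\W|Nq^{\ell-d'}q^{3b}\le kq^k$ terms. Up to a factor at most $1$, each term is an average of expressions
\begin{align}
\iint Q_{u,\varphi}\,(\delta_1-\omega)(du)\,(\Pi_1-\Pi_0)(d\varphi).\label{Term}
\end{align}
Here $(\Pi_0,\Pi_1)$ is the inner pair, $\varphi$ is the content of one inner cell, $u$ is the strength of steering into it, and all other cells are fixed.

For fixed $\varphi$, the path weights are affine in $u$. Since the other outer cells are regular, the quantity $A$ of Lemma \ref{lemTaylor} can be computed within the outer cell concerned. This cell has $q^{b+d}$ inputs that end with $z$. By (\ref{Steer}), each contributes at most $2/(U-1)$, and all its other inputs together contribute the same total. Hence
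\begin{align}
UA\le8q^{b+d}\le Ck^{\beta+1+\vartheta},\qquad\max_x\alpha(x)\le q^{-\lfloor k/10\rfloor}A,
\end{align}
where the second bound comes from the initial flat layers. Thus Lemma \ref{lemTaylor} applies with $n=\lfloor cq^k/k^{\beta+\vartheta}\rfloor$.

All row averages equal $1$ identically in $u$, so the probability of a sequence of moves is a constant times a product of path weights. If fewer than $m$ of these paths cross the chosen inner cell, then integration over $\varphi$ gives zero. Otherwise the product is divisible by $u^m$. Hence, after integration over $\varphi$, the Taylor polynomial of $Q_{u,\varphi}$ contains only the powers $u^i$ with $m\le i\le m_*$. These are annihilated by $\delta_1-\omega$. Since $\|\omega\|\le1$, the norm of (\ref{Term}) is at most $8q^{-2k}$, and
\begin{align}
\|\bar Q_1-\bar Q_0\|\le8kq^{-k}\to0.
\end{align}
We conclude that $n(k,\epsilon,\chi)\ge cq^k/k^{\beta+C\epsilon}$. For large $k$, the factor $c$ can be absorbed by increasing $C$, which completes the proof.

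\end{document}
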